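# High Dimensional Latent Variable Regression: The Sharp Threshold for Efficient Inference and the Optimal Variance Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the smallest asymptotic variance for estimating one coefficient of an $s$-sparse latent variable regression in dimension $d$ from $n$ observations. The models include mixture of regression and regression with missing covariates, with standard Gaussian design and known noise level. There are two results. (i) Except in an explicit orthogonal case, the semiparametric information bound is attainable if and only if $\min\{s\log(e+d/s^2),\sqrt d\}=o(\sqrt n)$. (ii) Beyond this threshold, root-$n$ inference remains possible from any consistent sparse pilot estimator, but the optimal variance is strictly larger. It is an explicit function of $d/n$, does not depend on $s$, and increases to the information bound for unknown noise level. We also obtain exact local minimax risks. Fully observed linear regression with the same design has no such threshold.

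## 1 Introduction

Wang, Gu, Ning and Liu (2014) build tests and confidence intervals on a high dimensional expectation-maximization (EM) algorithm. Their decorrelated Wald estimator of a coefficient $\alpha$ is asymptotically normal, and its variance $V_0$ is the semiparametric information bound. For mixture of regression, their stated sample size condition is $s^6(\log d)^8(\log n)^2=o(n)$, whereas estimation needs only $s\log d\,\log n=o(n)$. For missing covariates, they do not verify their conditions for inference.

How far can this guarantee be extended? Their design is standard Gaussian and known. In fully observed linear regression with such a design, the information bound is attainable whenever $s\log(d/s)=o(n)$ (Bellec and Zhang, 2022). We show that this fails for latent variable models, and we identify what replaces it.

Let $\Lambda=s\log(e+d/s^2)$ and $d/n\to\kappa\in[0,\infty]$. Let $V_\infty\ge V_0$ be the information bound when the noise variance is unknown. Our contributions are as follows.

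- Among centered, asymptotically normal estimators, the smallest variance is $V_0$ if $\Lambda=o(\sqrt n)$. If $\Lambda\gtrsim\sqrt n$, it is

$$V_\kappa=\underbrace{V_0}_{\text{Information Bound}}+\underbrace{(V_\infty-V_0)\cdot\frac{2\kappa}{2\kappa+\iota^2\omega}}_{\text{Cost of Weak Coefficients}},\tag{1.1}$$

  where $\iota$ and $\omega$ are read off the Fisher information. This covers all $d$ and all $s=o(n)$ (Theorem 3.2).

- If $\Lambda/\sqrt n\to\infty$, no estimator of any kind improves on $V_\kappa$. If $\Lambda\asymp\sqrt n$ and $\log s=o(\log d)$, the exact local minimax risk is given by a bounded normal mean problem (Theorem 3.3).

The reason is that many weak coefficients look like extra noise in the latent response. With complete data this is harmless, because the scores of the coefficients and of the noise variance are orthogonal. Integrating out the latent variable destroys this orthogonality.

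**Comparison with Related Work:** Zhang, Ma, Cai and Li (2020) debias an EM estimator for mixed regression with unknown design covariance. For individual coefficients they need $s^3=o(n)$ up to logarithms. Wang, Wang, Balakrishnan and Singh (2019) give intervals under missing covariates, and Risebrow and Berrett (2026) give minimax estimation rates for that problem. Ning and Liu (2017) and Janková and van de Geer (2018) give sufficient conditions for efficiency in general sparse models.

The familiar barrier at $s\log d\asymp\sqrt n$ (Cai and Guo, 2017) is caused by an unknown design covariance. It disappears in linear regression when the design is known (Javanmard and Montanari, 2018; Bellec and Zhang, 2022). For known Gaussian design and $d\asymp n$, Chen, Liu and Mukherjee (2024) construct root-$n$ moment estimators in generalized linear models. To our knowledge, neither the threshold for efficiency nor the optimal variance (1.1) was known for latent variable models. That information bounds can be unattainable goes back to Ritov and Bickel (1990).

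Several ingredients come from earlier work. The confusion of weak coefficients with noise underlies Ingster, Tsybakov and Verzelen (2010) and Verzelen and Gassiat (2018). Our estimators of a squared norm follow Dicker (2014) and Collier, Comminges and Tsybakov (2017), and second order corrections of this kind appear in Robins et al. (2008). The lower bound uses the soft covering argument of information theory (Wyner, 1975; Hayashi, 2006). Estimation with a bounded nuisance parameter is studied by Bickel (1984).

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_0$ for the number of nonzero entries, $\odot$ for the entrywise product and $\mathbb E_n$ for the sample average. The symbol $\Rightarrow$ denotes weak convergence, $\xi$ is standard normal and $\Phi$ is its distribution function. Dependence on $n$ is usually suppressed.

We describe the models and the estimator in §2, state the results in §3, and derive them from five lemmas in §4. The appendices prove the lemmas.

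## 2 Methodology

### 2.1 Latent Variable Models

Let $\beta=(\alpha,\gamma^\top)^\top\in\mathbb R^d$, where $\alpha\in\mathbb R$ is the target. The latent response is

$$Z=X^\top\beta+\varepsilon,\qquad X\sim N(0,I_d),\quad \varepsilon\sim N(0,\sigma^2),$$

with $X$ and $\varepsilon$ independent. The observed response $Y$ is drawn from a Markov kernel $K(\cdot\mid Z)$. An independent mask $R\in\{0,1\}^d$ has i.i.d. Bernoulli$(q)$ entries. We observe $n$ independent copies of $(R,R\odot X,Y)$. The quantities $K$, $q$ and $\sigma>0$ are fixed and known. We consider two families.

- **Latent response:** $q=1$ and $K$ is arbitrary. Multiplying $Z$ by an independent fair sign gives mixture of regression. Taking $Y=\max\{Z,0\}$ gives censored regression.
- **Missing covariates:** $Y=Z$ and $q\in(0,1]$.

It is useful to let the noise variance vary. For $\eta=(\beta,v)$, let $P_\eta$ be the law of one observation when $\varepsilon\sim N(0,v)$. Define

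$$S_\eta=\mathbb E_\eta\Big[\Big(\frac{X\varepsilon}{v},\ \frac{\varepsilon^2-v}{2v^2}\Big)\Bigm|\text{obs}\Big],\qquad \psi_\eta=\mathbb E_\eta\Big[\frac\varepsilon v\Bigm|\text{obs}\Big],\qquad J(\eta)=\mathbb E_\eta S_\eta S_\eta^\top ,$$

where "obs" is the observation. Thus $S_\eta$ is the score and $J(\eta)$ is the $(d+1)\times(d+1)$ Fisher information. The information $I(\beta)$ for known noise is the leading $d\times d$ block of $J(\beta,\sigma^2)$.

If $\beta_j=0$, then $(R_j,X_j)$ is independent of all other variables, and the $j$th score is $R_jX_j\psi_\eta$. Hence

$$\beta_j=0\quad\Longrightarrow\quad J_{jj}=q\,\mathbb E_\eta\psi_\eta^2\ \text{ and }\ J_{jl}=0\ \text{ for all } l\ne j.\tag{2.1}$$

### 2.2 Asymptotic Inference

The procedure starts from a pilot $\tilde\beta$ that is independent of the sample. Put $\tilde\eta=(\tilde\beta,\sigma^2)$ and $\mathcal T=\{1\}\cup\operatorname{supp}(\tilde\beta)$. The pilot misses a part $u$ of $\beta$. We estimate $Q=\|u\|^2$ twice, and use the difference of the two estimates to reduce the variance.

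**First Estimate, Latent Response:** Let $U$ have orthonormal columns spanning $e_1$ and $\tilde\beta$, with first column $e_1$. Set $u=(I_d-UU^\top)\beta$. Then $(U^\top X,Y)$ follows the same model in dimension one or two, with parameter

$$\theta=(U^\top\beta,\ \sigma^2+Q).$$

Subscripts $\theta$ refer to this small model. Put $\tilde\theta=(U^\top\tilde\beta,\sigma^2)$. Let $\hat\theta$ be a solution closest to $\tilde\theta$ of

$$\mathbb E_{\hat\theta}S_{\tilde\theta}=\mathbb E_nS_{\tilde\theta},$$

with $\hat\theta=\tilde\theta$ if there is none. Its first and last entries define $\hat\alpha_0$ and $\sigma^2+\hat Q_0$. Also set

$$W=\psi_{\tilde\eta}\,(I_d-UU^\top)X,\qquad D(\theta)=\mathbb E_\theta[\psi_{\tilde\theta}\psi_\theta],\qquad \hat D_j=D(\hat\theta).$$

**First Estimate, Missing Covariates:** Set $u=\beta-\tilde\beta$. Let $\hat\alpha_0$ and $\hat Q_0$ be the first and last entries of $(\tilde\beta,0)+J(\tilde\eta)^{-1}\mathbb E_nS_{\tilde\eta}$. Also set

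$$W=\psi_{\tilde\eta}\,R\odot X,\qquad v_R=\sigma^2+\|(1-R)\odot\tilde\beta\|^2,\qquad \hat D_j=\mathbb E[R_j/v_R].$$

**Second Estimate:** In both families, let $\bar W_j=\mathbb E_nW_j$ and $\nu_j^2=\mathbb E_n[\psi_{\tilde\eta}^2R_j]$. With $\lambda^2=2\log(e+d/s^2)$, define a sparse and a dense estimator:

$$\hat Q_{\rm sp}=\sum_{j\in\mathcal T}\frac{\bar W_j^2}{\hat D_j^2}+\sum_{j\notin\mathcal T}\frac{(n\bar W_j^2-\lambda^2\nu_j^2)_+-\nu_j^2\,\mathbb E(\xi^2-\lambda^2)_+}{n\hat D_j^2},$$

$$\hat Q_{\rm de}=\frac1{n(n-1)}\sum_{j=1}^d\sum_{i\ne i'}\frac{W_{ij}W_{i'j}}{\hat D_j^2}.$$

**Algorithm 1** Noise-Adjusted Estimator

1. **Input:** The sample, a pilot $\tilde\beta$ and the sparsity level $s$.
2. Compute $\hat\alpha_0$, $\hat Q_0$, $\hat c=[J(\tilde\eta)^{-1}]_{\alpha v}$, $\hat\omega=[J(\tilde\eta)^{-1}]_{vv}$ and $\hat\iota=q\,\mathbb E_{\tilde\eta}\psi_{\tilde\eta}^2$.
3. **Output:** According to the regime of $(n,d,s)$,

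$$\hat\alpha=\begin{cases}\hat\alpha_0-\dfrac{\hat c}{\hat\omega}\,(\hat Q_0-\hat Q_{\rm sp})&\text{if }\Lambda=o(\sqrt n),\\[2mm] \hat\alpha_0-\dfrac{\hat c}{\hat\omega+2d/(n\hat\iota^2)}\,(\hat Q_0-\hat Q_{\rm de})&\text{otherwise, if }d=O(n),\\[2mm] \hat\alpha_0&\text{otherwise.}\end{cases}$$

## 3 Theory of Inference

Efficiency is a local notion, so we fix a sequence of centers $\beta^*$ with first entry $\alpha^*$, and put $\eta^*=(\beta^*,\sigma^2)$. Let $\Pi$ be the $(d+1)\times2$ matrix that selects the coordinates $\alpha$ and $v$.

**Assumption 3.1.** As $n\to\infty$, the following hold.

- We have $s\le d$, $s=o(n)$, $d/n\to\kappa\in[0,\infty]$ and $\Lambda/\sqrt n\to\tau\in[0,\infty]$.
- We have $\|\beta^*\|=O(1)$. After relabeling, $\beta^*$ is supported on its first $k$ coordinates, where $1\le k\le s/2$.
- The smallest eigenvalue of $J(\eta^*)$ is bounded away from zero, and

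$$\Pi^\top J(\eta^*)^{-1}\Pi\to\Sigma=\begin{pmatrix}V_\infty&c\\c&\omega\end{pmatrix},\qquad q\,\mathbb E_{\eta^*}\psi_{\eta^*}^2\to\iota.$$

The limits always exist along subsequences. We have $\iota>0$ by (2.1), and $\Sigma\succ0$ because $J$ is dominated by the complete data information. Define

$$V_\kappa=V_\infty-\frac{c^2}{\omega+2\kappa/\iota^2},\qquad 0\le\kappa\le\infty,\tag{3.1}$$

which agrees with (1.1). By block inversion, $V_0=\lim[I(\beta^*)^{-1}]_{\alpha\alpha}$. This is the variance $[I(\beta^*)]_{\alpha|\gamma}^{-1}$ of Wang et al. (2014).

A sequence $\beta$ is *admissible* if $\|\beta\|_0\le s$ and $\|\beta-\beta^*\|\to0$. A variance $V$ is *attainable* if some estimator satisfies $\sqrt n(\hat\alpha-\alpha)\Rightarrow N(0,V)$ along every admissible sequence. This is the property that makes a Wald interval locally uniformly valid.

A pilot is *valid* if it is independent of the sample, $\|\tilde\beta\|_0=O(s)$ and $\|\tilde\beta-\beta\|=o_{\mathbb P}(1)$. It may be computed from $o(n)$ held-out observations, at no asymptotic cost. Our lower bounds apply even to estimators that know $\beta^*$, which is itself a valid pilot.

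### 3.1 Main Results

**Theorem 3.2.** Under Assumption 3.1, the smallest attainable variance is $V_0$ if $\tau=0$, and $V_\kappa$ if $\tau>0$. Algorithm 1 attains it from any valid pilot. In particular, when $c\ne0$, the bound $V_0$ is attainable if and only if

$$\min\{s\log(e+d/s^2),\ \sqrt d\}=o(\sqrt n).\tag{3.2}$$

*Proof.* The upper bound is proved in §4.1 and the lower bound in §4.2. □

The transition is discontinuous. If $d/n\to\infty$, the optimal variance jumps from $V_0$ to $V_\infty$ as soon as $\tau>0$. From that point on, knowing the noise level does not shorten the best Wald interval.

The next theorem allows arbitrary estimators. By a *loss* we mean a bounded, continuous, nondecreasing function $\ell\ge0$ on $[0,\infty]$. Define

$$\mathcal R_\ell(\hat\alpha)=\sup_{\beta\text{ admissible}}\ \limsup_{n\to\infty}\ \mathbb E_\beta\,\ell\big(\sqrt n\,|\hat\alpha-\alpha|\big).$$

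Let $\mathcal R(\hat\alpha)$ be the supremum of $\mathcal R_\ell(\hat\alpha)$ over the truncated squares $\ell(x)=\min\{x^2,N\}$. Finally, let

$$\rho(x)=\inf_f\ \sup_{|\mu|\le x}\mathbb E\,[f(\mu+\xi)-\mu]^2$$

be the minimax risk for a bounded normal mean. We use the classical fact that some prior on $[-x,x]$ has Bayes risk $\rho(x)$, and that its posterior mean, a continuous function, is minimax (Casella and Strawderman, 1981).

**Theorem 3.3.** Suppose Assumption 3.1 holds.

- (i) If $\tau=\infty$ and $\kappa>0$, then $\inf_{\hat\alpha}\mathcal R_\ell(\hat\alpha)=\mathbb E\,\ell(\sqrt{V_\kappa}\,|\xi|)$ for every loss, and $\inf_{\hat\alpha}\mathcal R(\hat\alpha)=V_\kappa$.
- (ii) If $0<\tau<\infty$, $\log s=o(\log d)$ and $k=o(s)$, then

$$\inf_{\hat\alpha}\mathcal R(\hat\alpha)=V_0+(V_\infty-V_0)\cdot\rho\Big(\frac{\tau}{\iota\sqrt\omega}\Big).\tag{3.3}$$

*Proof.* The two directions are again in §4.1 and §4.2. □

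Part (i) also limits confidence intervals. Consider any interval of length $2z\sqrt{V_0/n}\,(1+o_{\mathbb P}(1))$, the length prescribed by the information bound. Apply (i) to its midpoint, with losses increasing to an indicator. Its worst-case asymptotic coverage is then at most

$$2\Phi\big(z\sqrt{V_0/V_\kappa}\big)-1.\tag{3.4}$$

If $\alpha^*=0$, then $c=0$ by (2.1). Efficient tests of $H_0:\alpha=0$ therefore need only a valid pilot. The loss of efficiency concerns nonzero coefficients.

### 3.2 Implications for Specific Models

The formulas in this subsection are derived in Appendix A.

**Mixture of Regression Model:** Fix $\alpha^*$ and $r=\|\beta^*\|/\sigma>0$. For $G\sim N(0,r^2)$ independent of $\xi$, put

$$\Gamma=\mathbb E\big[G^2(G+\xi)^2\operatorname{sech}^2\{G(G+\xi)\}\big].$$

The last part of Assumption 3.1 holds, and

$$V_\infty-V_0=\frac{2(\alpha^*)^2\,\Gamma^2}{(r^2-\Gamma)(r^2-\Gamma-2r^2\Gamma)}.\tag{3.5}$$

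This is positive for every $r$ whenever $\alpha^*\ne0$, although it is small for large $r$. If $\gamma^*=0$, then $V_\infty/V_0\to3/2$ as $r\to0$.

Thus (3.2) is the exact replacement for the sample size condition of Wang et al. (2014). The hard instances satisfy their structural assumptions. The information $I(\beta)$ is a well conditioned linear combination of $I_d$ and $\beta\beta^\top$, so their decorrelation vector is proportional to $\gamma$ and is $s$-sparse. Under their initialization and signal conditions, their Theorem 3.10 supplies a valid pilot when $s\log d\,\log n=o(n)$.

**Regression with Missing Covariates:** The eigenvalue condition holds for every bounded sequence $\beta^*$. A valid pilot needs no initialization: keep the $s$ largest entries, in magnitude, of the held-out average of $Y\,R\odot X/q$. By Bernstein's inequality this works when $s\log d=o(n)$.

For $\beta^*=\alpha^*e_1$, put $v_1=\sigma^2+(\alpha^*)^2$. Then

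$$\frac1{V_0}=\frac q{\sigma^2}+\frac{2(1-q)(\alpha^*)^2}{v_1^2},\qquad \frac1{V_\infty}=\frac q{\sigma^2}+\frac{2q(1-q)(\alpha^*)^2}{qv_1^2+(1-q)\sigma^4}.\tag{3.6}$$

Hence $V_\infty>V_0$ whenever $q<1$ and $\alpha^*\ne0$. For $\alpha^*=\sigma$, the ratio $V_\infty/V_0$ equals $(1+q)(1+3q)/[2q(3+q)]$, which is unbounded as $q\to0$.

Table 1: Values computed from (3.4) and (3.6), for $\alpha^*=\sigma$ and $\tau=\kappa=\infty$

| Observation probability $q$ | 0.5 | 0.1 | 0.01 |
|---|---|---|---|
| Optimal variance divided by $V_0$ | 1.07 | 2.31 | 17.3 |
| Coverage bound (3.4) at nominal level 0.95 | 0.94 | 0.80 | 0.36 |

## 4 Proof of Main Results

### 4.1 Proof of the Upper Bounds

By conditioning, it suffices to treat deterministic pilots with $\|\tilde\beta\|_0=O(s)$ and $\|\tilde\beta-\beta\|\to0$. The next two lemmas hold for every such pilot and every admissible $\beta$. They are proved in Appendix B.

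**Lemma 4.1.** We have $\sqrt n\,(\hat\alpha_0-\alpha,\ \hat Q_0-Q)\Rightarrow(N_1,N_2)\sim N(0,\Sigma)$.

**Lemma 4.2.** The second estimates satisfy the following.

- (a) If $s\lambda=o(\sqrt n)$, then $\sqrt n(Q-\hat Q_{\rm sp})=t_n+o_{\mathbb P}(1)$, where $t_n$ is deterministic and $0\le t_n\le(2+o(1))\Lambda/(\iota\sqrt n)$.
- (b) If $\kappa<\infty$, then $\sqrt n(\hat Q_{\rm de}-Q)\Rightarrow N_3\sim N(0,2\kappa/\iota^2)$, jointly with Lemma 4.1, and $N_3$ is independent of $(N_1,N_2)$.

**Proof of Theorem 3.2, Upper Bound:** By Lemma D.1, $(\hat c,\hat\omega,\hat\iota)\to(c,\omega,\iota)$. If $\tau=0$, then $s\lambda\le s\lambda^2=o(\sqrt n)$ and $t_n\to0$. In the three cases of Algorithm 1, $\sqrt n(\hat\alpha-\alpha)$ therefore converges to

$$N_1-\frac c\omega N_2,\qquad N_1-\frac{c}{\omega+2\kappa/\iota^2}(N_2-N_3),\qquad N_1.$$

The variances are $V_0$, $V_\kappa$ and $V_\infty$. This also gives the upper bound in Theorem 3.3(i). □

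**Proof of Theorem 3.3(ii), Upper Bound:** Here $\lambda\to\infty$, so $s\lambda=2\Lambda/\lambda=o(\sqrt n)$. Put $B=2\tau/\iota$. Let $f$ be the minimax estimator of $t\in[0,B]$ from one $N(t,\omega)$ observation. Its risk is at most $\omega\rho(B/(2\sqrt\omega))$. Define

$$F=\sqrt n(\hat Q_0-\hat Q_{\rm sp}),\qquad \hat\alpha=\hat\alpha_0-\frac{c}{\omega\sqrt n}\,[F-f(F)].$$

Along any subsequence with $t_n\to t\in[0,B]$,

$$\sqrt n(\hat\alpha-\alpha)\Rightarrow\Big(N_1-\frac c\omega N_2\Big)+\frac c\omega\,[f(N_2+t)-t].$$

The two terms are independent, and the first is $N(0,V_0)$. Since $c^2/\omega=V_\infty-V_0$, the second moment of the limit is at most (3.3). □

### 4.2 Proof of the Lower Bounds

**Construction:** Fix $h\in\mathbb R$ and $t\ge0$. We build a prior that shifts $\alpha$ by $h/\sqrt n$ and imitates an increase of the noise variance by $t/\sqrt n$. Write $\vartheta=(h,t)^\top$ and $J=J(\eta^*)$, and set

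$$g=J^{-1}\Pi\,(\Pi^\top J^{-1}\Pi)^{-1}\vartheta .$$

Then $\Pi^\top g=\vartheta$, $\|g\|=O(1)$ and $g^\top Jg\to\vartheta^\top\Sigma^{-1}\vartheta$. Write $g=(g_\beta,t)$. By (2.1), $g_\beta$ is supported on the first $k$ coordinates.

Choose an integer $1\le m\le s-k$. Among the coordinates $k+1,\dots,d$, form $m$ disjoint blocks of size $M=\lfloor(d-k)/m\rfloor$. Independently in each block $b$, draw a uniform index $j_b$ and a fair sign $\epsilon_b$. Set

$$\beta=\beta^*+\frac{g_\beta}{\sqrt n}+a\sum_{b=1}^m\epsilon_be_{j_b},\qquad a^2=\frac t{m\sqrt n}.\tag{4.1}$$

Let $\mathbb P_\vartheta$ be the resulting mixture law of the sample, so that $\mathbb P_0$ is its law under $\beta^*$. Every sequence of the form (4.1) is admissible. A limit law that holds along all admissible sequences therefore holds under $\mathbb P_\vartheta$.

Split the sample into two parts. The part $O$ consists of the responses and the first $k$ masked covariates with their masks. The part $H$ consists of the other masked covariates and their masks.

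The law of $H$ does not depend on $\vartheta$, and $O$ and $H$ are independent under $\mathbb P_0$. Under $\mathbb P_\vartheta$, the coordinates beyond $k$ add i.i.d. $N(0,t/\sqrt n)$ noise to the latent responses. So $O$ has the same law as under the parameter $\eta^*+g/\sqrt n$. Let $\mathsf I$ be the mutual information of $O$ and $H$ under $\mathbb P_\vartheta$. The chain rule and Lemma D.1 give

$$\mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_0)=n\,\mathrm{KL}(P_{\eta^*+g/\sqrt n}\|P_{\eta^*})+\mathsf I=\tfrac12\vartheta^\top\Sigma^{-1}\vartheta+\mathsf I+o(1).\tag{4.2}$$

The following lemma is the central step. It bounds $\mathsf I$ with exact constants, for every kernel $K$. It and the next two lemmas are proved in Appendix C.

**Lemma 4.3.** For every fixed $\delta\in(0,1]$,

$$\mathsf I\le\frac m{\delta M^\delta}\exp\Big\{\frac{\delta(1+\delta)}2\,(\iota+o(1))\,na^2\Big\}.\tag{4.3}$$

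If $M\to\infty$ and $\iota na^2\to\mu<\infty$, then also

$$\mathsf I\le\frac m{2M}\,[\cosh\mu-1+o(1)].\tag{4.4}$$

Choosing $m$ in each regime gives the following.

**Lemma 4.4.** Suppose $\tau>0$ and $\kappa>0$. For each $\vartheta$, we can choose $m$ so that

$$\limsup_{n\to\infty}\mathsf I\le\frac{\iota^2t^2}{4\kappa}+\Delta(t),\qquad\text{where }\Delta(t)=O(t^4)\text{ as }t\downarrow0.$$

If $\tau=\infty$, we can take $\Delta\equiv0$. In the setting of Theorem 3.3(ii), we have $\kappa=\infty$ and can take $\Delta(t)=0$ for $t<2\tau/\iota$.

For $\kappa>0$, define $\Sigma_\kappa^{-1}=\Sigma^{-1}+\operatorname{diag}(0,\iota^2/(2\kappa))$. The Sherman–Morrison formula gives $[\Sigma_\kappa]_{11}=V_\kappa$. By (4.2) and Lemma 4.4,

$$\limsup_{n\to\infty}\mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_0)\le\tfrac12\vartheta^\top\Sigma_\kappa^{-1}\vartheta+\Delta(t).\tag{4.5}$$

**Proof of Theorem 3.2, Lower Bound:** If $V$ is attained by $\hat\alpha$, then $\sqrt n(\hat\alpha-\alpha^*)\Rightarrow N(h,V)$ under $\mathbb P_\vartheta$. Data processing and the weak lower semicontinuity of KL give

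$$\frac{h^2}{2V}\le\liminf_{n\to\infty}\mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_0).$$

For $t=0$ we have $\mathsf I=0$. Hence $V\ge1/[\Sigma^{-1}]_{11}=V_0$ in every regime, which settles the cases $\tau=0$ and $\kappa=0$.

Otherwise, apply (4.5) to $x\vartheta$, divide by $x^2$ and let $x\downarrow0$. This gives $h^2/V\le\vartheta^\top\Sigma_\kappa^{-1}\vartheta$ for all $t\ge0$. Replacing $\vartheta$ by $-\vartheta$ extends the inequality to all real $t$. The minimum of the right side over $t$ is $h^2/V_\kappa$, so $V\ge V_\kappa$. □

For arbitrary estimators, we pass to a Gaussian experiment.

**Lemma 4.5.** Suppose $\kappa>0$, and (4.5) holds with $\Delta(t)=0$ for $0\le t<B$, where $B\le\infty$. For every estimator $\hat\alpha$, there is a randomized estimator $\hat h\in[-\infty,\infty]$ based on $T\sim N(\vartheta,\Sigma_\kappa)$ such that

$$\mathbb E_\vartheta\,\ell(|\hat h-h|)\le\mathcal R_\ell(\hat\alpha)\qquad\text{for all losses }\ell,\ h\in\mathbb R\text{ and }0\le t<B.$$

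**Proof of Theorem 3.3, Lower Bounds:** For (i), apply Lemma 4.5 with $B=\infty$, and give $\vartheta$ the prior $N((0,t_0)^\top,NI_2)$. The posterior of $h$ is normal, with a variance that does not depend on $t_0$ and tends to $V_\kappa$ as $N\to\infty$. By Anderson's lemma, the Bayes risk tends to $\mathbb E\,\ell(\sqrt{V_\kappa}|\xi|)$. Since $\ell$ is bounded, letting $t_0\to\infty$ before $N\to\infty$ removes the contribution of $t<0$. This proves the claim for $\mathcal R_\ell$, and monotone convergence gives the claim for $\mathcal R$.

For (ii), apply Lemma 4.5 with $B=2\tau/\iota$ and $\Sigma_\kappa=\Sigma$. Monotone convergence gives $\mathbb E_\vartheta(\hat h-h)^2\le\mathcal R(\hat\alpha)$ for $t<B$, and Fatou's lemma extends this to $t=B$.

Put $h'=h-ct/\omega$. The statistics $T_1-cT_2/\omega\sim N(h',V_0)$ and $T_2\sim N(t,\omega)$ are independent. Give $h'$ the prior $N(0,N)$, and independently give $t$ the least favorable prior on $[0,B]$. The two posteriors are independent, so the Bayes risk for $h=h'+ct/\omega$ is

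$$\Big(\frac1{V_0}+\frac1N\Big)^{-1}+\frac{c^2}\omega\,\rho\Big(\frac B{2\sqrt\omega}\Big).$$

Letting $N\to\infty$ gives (3.3). □

## 5 Conclusion

In these latent variable regressions, root-$n$ inference needs only a consistent sparse pilot. Attaining the semiparametric bound needs the stronger condition (3.2), and otherwise the optimal variance is (3.1).

Our analysis uses the standard Gaussian design, and it excludes models with singular $J$, such as probit regression. Within these limits, Theorem 3.2 covers every regime with $s=o(n)$. For $0<\tau<\infty$ and $\kappa>0$, we have determined the minimax risk over all estimators only in the setting of Theorem 3.3(ii).

## A Applications to Latent Variable Models

### A.1 Mixture of Regression Model

By scaling, take $\sigma=1$, and write $G=X^\top\beta^*$. Given the observation, $Z\in\{Y,-Y\}$ has mean $Y\tanh(GY)$ and variance $Y^2\operatorname{sech}^2(GY)$.

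By rotation invariance and (2.1), $J$ equals $\iota$ times the identity on the directions orthogonal to $\beta^*$, where $\iota=\mathbb E[Y\tanh(GY)-G]^2>0$. It remains to compute the block for $(r,v)$.

The complete data scores are $G(Z-G)/r$ and $(Z^2-2GZ+G^2-1)/2$, with covariance $\operatorname{diag}(1,1/2)$. Note that $Z^2=Y^2$ is observed. Subtracting the expected conditional covariance gives

$$J_{rr}=1-\Gamma/r^2,\qquad J_{rv}=\Gamma/r,\qquad J_{vv}=1/2-\Gamma.$$

The two observed scores are nonzero continuous functions of $(G,Y)$, which has full support. On $\{G=0\}$ the first vanishes and the second does not. They are therefore linearly independent, and the block is positive definite. Inverting it gives

$$\frac{c^2}\omega=\frac{(\alpha^*)^2}{r^2}\cdot\frac{J_{rv}^2}{J_{rr}(J_{rr}J_{vv}-J_{rv}^2)},$$

which is (3.5). If $\gamma^*=0$, then $V_0/V_\infty=1-J_{rv}^2/(J_{rr}J_{vv})$. This tends to $2/3$ as $r\to0$, because $\Gamma=r^2-6r^4+O(r^6)$.

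### A.2 Regression with Missing Covariates

We give the formulas at an arbitrary $\tilde\eta=(\tilde\beta,\sigma^2)$. Put $\zeta=Y-(R\odot X)^\top\tilde\beta$ and $b_R=(2(1-R)\odot\tilde\beta,\ 1)\in\mathbb R^{d+1}$. Under $P_{\tilde\eta}$, given $(R,R\odot X)$, we have $\zeta\sim N(0,v_R)$. Thus $\psi_{\tilde\eta}=\zeta/v_R$, and

$$S_{\tilde\eta}=\frac{\zeta}{v_R}(R\odot X,\,0)+\frac{\zeta^2-v_R}{2v_R^2}\,b_R,\qquad J(\tilde\eta)=\mathbb E\Big[\frac{\operatorname{diag}(R,0)}{v_R}+\frac{b_Rb_R^\top}{2v_R^2}\Big].\tag{A.1}$$

Let $\bar v=\sigma^2+\|\tilde\beta\|^2$. By Jensen's inequality, the quadratic form of $J$ at $(x,y)\in\mathbb R^d\times\mathbb R$ is at least

$$\frac{q\|x\|^2}{\bar v}+\frac{[2(1-q)\tilde\beta^\top x+y]^2}{2\bar v^2}.$$

This gives the eigenvalue condition for bounded $\tilde\beta$. For $\tilde\beta=\alpha^*e_1$,

$$J_{\alpha\alpha}=\frac q{\sigma^2}+\frac{2(1-q)(\alpha^*)^2}{v_1^2},\qquad J_{\alpha v}=\frac{(1-q)\alpha^*}{v_1^2},\qquad J_{vv}=\frac q{2\sigma^4}+\frac{1-q}{2v_1^2}.$$

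Now (3.6) follows from $1/V_0=J_{\alpha\alpha}$ and $1/V_\infty=J_{\alpha\alpha}-J_{\alpha v}^2/J_{vv}$.

## B Proof of Results for the Upper Bounds

In this appendix, $\mathbb E$ is the expectation under the true parameter $(\beta,\sigma^2)$.

### B.1 Proof of Lemma 4.1

Lemma D.1 gives three facts. First, $\|J(\tilde\eta)-J(\eta^*)\|\to0$. Second, the covariance of $S_{\tilde\eta}$ under the true law is $J(\tilde\eta)+o(1)$ in operator norm. Third, its fourth moments in unit directions are bounded. By Lyapunov's theorem,

$$\sqrt n\;\Pi^\top J(\tilde\eta)^{-1}(\mathbb E_n-\mathbb E)S_{\tilde\eta}\Rightarrow N(0,\Sigma).\tag{B.1}$$

**Missing Covariates:** Under the true law, $\zeta=X^\top[u+(1-R)\odot\tilde\beta]+\varepsilon$. Therefore

$$\mathbb E[\zeta\,R\odot X\mid R]=R\odot u,\qquad \mathbb E[\zeta^2\mid R]-v_R=b_R^\top(u,Q).\tag{B.2}$$

By (A.1), we have the exact identity $\mathbb ES_{\tilde\eta}=J(\tilde\eta)(u,Q)$. So $\sqrt n(\hat\alpha_0-\alpha,\hat Q_0-Q)$ equals the left side of (B.1).

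**Latent Response:** By rotation invariance and (2.1), $J(\tilde\eta)$ is the direct sum of a multiple of the identity and the information $J_U$ of the small model at $\tilde\theta$.

The map $\theta'\mapsto\mathbb E_{\theta'}S_{\tilde\theta}$ vanishes at $\tilde\theta$ and has Jacobian $J_U$ there. Its Jacobian is Lipschitz, uniformly in $n$, by Lemma D.1. The map is therefore invertible on a ball of fixed radius about $\tilde\theta$, and its image contains a ball of fixed radius about zero. Since $\theta-\tilde\theta\to0$, the delta method gives

$$\sqrt n(\hat\theta-\theta)=\sqrt n\,J_U^{-1}(\mathbb E_n-\mathbb E)S_{\tilde\theta}+o_{\mathbb P}(1).$$

The first and last entries of the leading term form the left side of (B.1). □

### B.2 Proof of Lemma 4.2

**Preliminaries:** We first show that $\mathbb EW_j=D_ju_j$ for deterministic numbers $D_j$. For missing covariates, this follows from (B.2), with $D_j=\hat D_j$. For latent response, Gaussian conditioning gives

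$$\mathbb E[(I_d-UU^\top)X\mid U^\top X,Z,Y]=u\cdot\frac{u^\top X+\varepsilon}{\sigma^2+Q}.$$

Since $u^\top X+\varepsilon$ is the noise of the small model, the claim holds with $D_j=D(\theta)$.

In the latter case, $D(\hat\theta)/D(\theta)=1+O_{\mathbb P}(n^{-1/2})$ by Lemma D.1. The estimates formed with $D_j$ will be seen to be $o_{\mathbb P}(1)$. Replacing $\hat D_j$ by $D_j$ thus changes them by $o_{\mathbb P}(n^{-1/2})$, and we make this replacement.

In both families, the $D_j$ are bounded away from zero. For $j\notin\mathcal T$, they share a value $D\to\iota$, and $W_j=\psi_{\tilde\eta}R_jX_j$. Also $\bar\nu^2:=q\,\mathbb E\psi_{\tilde\eta}^2\to\iota$. By Cauchy–Schwarz and the bounded fourth moment of $\psi_{\tilde\eta}$,

$$\|\mathbb EWW^\top\|=O(1).\tag{B.3}$$

Let $\mathcal S=\mathcal T\cup\operatorname{supp}(\beta)$. It contains the support of $u$, and we have $|\mathcal S|=O(s)$, $|\mathcal S\setminus\mathcal T|\le s$ and $Q\to0$. Let $\mathcal F$ be generated by the responses and by the covariates and masks in $\mathcal S$. The values $\psi_i$ of $\psi_{\tilde\eta}$ on the sample are $\mathcal F$-measurable. By (2.1), so is $(\hat\alpha_0,\hat Q_0)$. The columns outside $\mathcal S$ are i.i.d. and independent of $\mathcal F$.

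**Proof of (a):** Condition on $\mathcal F$ and all masks. For $j\notin\mathcal S$, we have $\sqrt n\,\bar W_j=\nu_j\xi_j$ with independent standard normal $\xi_j$. The bound $\mathbb P(\xi^2>x)\le e^{-x/2}$ gives

$$\mathbb E(\xi^2-\lambda^2)_+^2\le8e^{-\lambda^2/2}\le8s^2/d.$$

Since $\mathbb E\nu_j^4=O(1)$, the terms with $j\notin\mathcal S$ are centered and sum to $O_{\mathbb P}(s/n)$.

By (B.3),

$$\sum_{j\in\mathcal S}\bar W_j^2/D_j^2=Q+O_{\mathbb P}\big(\sqrt{Q/n}+s/n\big).$$

The centering terms with $j\in\mathcal S$ sum to $O_{\mathbb P}(s/n)$. Using $(x-y)_+=x-\min\{x,y\}$ and $s=o(\sqrt n)$, we obtain

$$\sqrt n(Q-\hat Q_{\rm sp})=\frac1{\sqrt nD^2}\sum_{j\in\mathcal S\setminus\mathcal T}\min\{n\bar W_j^2,\ \lambda^2\nu_j^2\}+o_{\mathbb P}(1).$$

Define $t_n$ as the leading term with $(\bar W_j,\nu_j)$ replaced by $(Du_j,\bar\nu)$. Then $0\le t_n\le s\lambda^2\bar\nu^2/(\sqrt nD^2)$, which is the stated bound. Also $t_n\le\sqrt nQ$.

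Put $\delta_j=\sqrt n|\bar W_j-Du_j|+\lambda|\nu_j-\bar\nu|$, so that $\mathbb E\delta_j^2=O(1+\lambda^2/n)=O(1)$. The replacement changes the $j$th minimum by at most $2\lambda\bar\nu\delta_j+\delta_j^2$. The total change is $O_{\mathbb P}(s\lambda/\sqrt n)=o_{\mathbb P}(1)$.

**Proof of (b):** The terms with $j\in\mathcal S$ form a U-statistic with mean $Q$. By Hoeffding's variance formula and (B.3), its variance is $O(Q/n+s/n^2)=o(1/n)$.

Given $\mathcal F$, the other $(\kappa+o(1))n$ terms are i.i.d. and centered, each with variance

$$\frac{2q^2\sum_{i\ne i'}\psi_i^2\psi_{i'}^2}{n^2(n-1)^2D^4}=\frac{2+o_{\mathbb P}(1)}{n^2\iota^2}.$$

Each is bounded by a constant times $n^{-2}[(\sum_iW_{ij})^2+\sum_iW_{ij}^2]$. Its conditional $L^4$ norm is therefore $O(n^{-2}\sum_i\psi_i^2)=O_{\mathbb P}(1/n)$. By Lyapunov's theorem, the conditional law of $\sqrt n$ times their sum converges in probability to $N(0,2\kappa/\iota^2)$. For $\kappa=0$, the variance bound suffices. Because the convergence is conditional on $\mathcal F$, the limit is independent of $(N_1,N_2)$. □

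## C Proof of Results for the Lower Bounds

### C.1 Proof of Lemma 4.3

**Reduction to One Block:** Let $H_b$ be the masked covariates and masks in block $b$. Let $G_b\in\mathbb R^n$ be $\epsilon_b$ times the unmasked column $j_b$. The pairs $(H_b,G_b)$ are i.i.d., and $G_b\sim N(0,I_n)$. Moreover, $O$ is a function of $G_1,\dots,G_m$ and independent randomness. Columns outside the blocks are independent of all these variables.

Write $G_{-b}$ for the $G_{b'}$ with $b'\ne b$. Given $G_{-b}$, the earlier blocks $H_{<b}$ are independent of $(O,H_b)$. The chain rule and data processing give

$$\mathsf I=\sum_bI(O;H_b\mid H_{<b})\le\sum_bI(O,H_{<b};H_b)\le\sum_bI(O,G_{-b};H_b)=m\,I(A;H_1),\tag{C.1}$$

where $A=(O,G_{-1})$ and $I(\cdot\,;\cdot)$ denotes mutual information.

**One Row:** Consider row $i$. Put $\varepsilon'=aG_{1i}+\varepsilon_i$ and $v'=\sigma^2+a^2$. The row $A_i$ depends on $G_{1i}$ only through $\varepsilon'$. Given $\varepsilon'$, the law of $G_{1i}$ is $N(a\varepsilon'/v',\sigma^2/v')$. Its density with respect to $N(0,1)$, evaluated at an independent standard normal $x$, is $1+ax\varepsilon'/v'+O(a^2)$ in $L^4$.

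Taking the conditional expectation given $A_i$, the density of $G_{1i}$ given $A_i$ is

$$p(x\mid A_i)=1+ax\,\psi'(A_i)+O(a^2)\quad\text{in }L^4,\qquad \psi'(A_i)=\mathbb E[\varepsilon'/v'\mid A_i].$$

The row $A_i$ is an observation from our model with $m-1$ additional covariates that are never missing. Its parameter $(\beta_1,\dots,\beta_k,a,\dots,a,v')$ is within $o(1)$ of $(\beta_1^*,\dots,\beta_k^*,0,\dots,0,\sigma^2)$, because $ma^2\to0$. Lemma D.1 therefore gives $q\,\mathbb E\psi'(A_i)^2\to\iota$.

From now on, expectations are under the product of the laws of $A$ and $H_1$. For a column $j$ of block 1, let

$$l_{ij}^\pm=1+R_{ij}\,[p(\pm X_{ij}\mid A_i)-1].$$

These variables have mean one, and $l^+$ and $l^-$ have the same law. The expansion above gives $\|l^\pm-1\|_{L^4}=O(a)$ and

$$\mathbb E[l^+l^\pm]=1\pm(\iota+o(1))a^2,\qquad \mathbb E(l^+)^4=1+O(a^2).\tag{C.2}$$

For $y\ge-1$, we have $(1+y)^{1+\delta}\le1+(1+\delta)y+\frac12\delta(1+\delta)y^2+C|y|^3$ with an absolute constant $C$. Hence

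$$\mathbb E(l^+)^{1+\delta}\le1+\tfrac12\delta(1+\delta)(\iota+o(1))a^2.\tag{C.3}$$

**One Block:** Given $(j_1,\epsilon_1)$, the rows are i.i.d., and the law of $A$ does not depend on $(j_1,\epsilon_1)$. The joint law of $(A,H_1)$ thus has the following density with respect to the product law:

$$L=\frac1M\sum_{j=1}^ML_j,\qquad L_j=\frac12\Big(\prod_{i=1}^nl_{ij}^++\prod_{i=1}^nl_{ij}^-\Big).$$

Given $A$, the $L_j$ are i.i.d. with mean one. By symmetry, and then Jensen's inequality in $L_2,\dots,L_M$,

$$I(A;H_1)=\mathbb E[L_1\log L]\le\mathbb E\Big[L_1\log\Big(1+\frac{L_1}M\Big)\Big]\le\frac{\mathbb EL_1^{1+\delta}}{\delta M^\delta}\le\frac{[\mathbb E(l^+)^{1+\delta}]^n}{\delta M^\delta}.$$

The last two steps use $\log(1+x)\le x^\delta/\delta$ and convexity. Together with (C.1) and (C.3), this proves (4.3).

If $\iota na^2\to\mu$, then (C.2) gives $\mathbb EL_1^2\to\cosh\mu$ and $\mathbb EL_1^4=O(1)$. By conditional independence,

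$$\mathbb E(L-1)^2=\frac{\cosh\mu-1+o(1)}M,\qquad \mathbb E(L-1)^4=O(M^{-2}).$$

Finally, we use

$$\big|(1+y)\log(1+y)-y-y^2/2\big|\le|y|^3,\qquad y\ge-1.\tag{C.4}$$

It gives $I(A;H_1)\le\frac12\mathbb E(L-1)^2+O(M^{-3/2})$, and (4.4) follows. □

### C.2 Proof of Lemma 4.4

**The Case $\kappa<\infty$:** Put $y=s/\sqrt n$, so that $\Lambda/\sqrt n=y\log(e+(\kappa+o(1))/y^2)$. Thus $\tau>0$ implies $\liminf y>0$, and $\tau=\infty$ implies $y\to\infty$.

Take $m=\lfloor b\sqrt n\rfloor$ with $0<b<\frac12\liminf y$. Since $k=o(d)$, we have $M\to\infty$, $m/M\to b^2/\kappa$ and $na^2\to t/b$. By (4.4),

$$\limsup\mathsf I\le\frac{b^2}{2\kappa}\Big[\cosh\frac{\iota t}b-1\Big]=\frac{\iota^2t^2}{4\kappa}+O(t^4).$$

If $\tau=\infty$, every $b>0$ is allowed. Letting $b\to\infty$ sufficiently slowly with $n$ removes the remainder.

**The Case $\kappa=\infty$:** Take $m=\min\{s-k,\lfloor\sqrt n\rfloor\}$, and put $x=\log(d/m^2)$. Then $x\to\infty$ and $m/M\le4e^{-x}$. Taking $\delta=1$ in (4.3) gives

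$$\mathsf I\le4\exp\Big\{-x\Big[1-(\iota+o(1))\,\frac{t\sqrt n}{mx}\Big]\Big\}.$$

If $m=s-k$, then $m\ge s/2$ and $\log(e+d/s^2)\le2x$ for large $n$, so $mx\ge\Lambda/4$. Otherwise $mx/\sqrt n\ge x/2$. Hence $\mathsf I\to0$ for every $t<\tau/(4\iota)$.

**The Setting of Theorem 3.3(ii):** Here $\Lambda\sim s\log d\sim\tau\sqrt n$, so $n=d^{o(1)}$ and $\kappa=\infty$. Take $m=s-k\sim s$. Then $\log m=o(\log d)$, $\log M\sim\log d$ and $na^2\sim(t/\tau)\log d$. By (4.3),

$$\mathsf I\le d^{-\delta[1-(1+\delta)\iota t/(2\tau)]+o(1)}.$$

For $t<2\tau/\iota$, a sufficiently small $\delta$ makes this tend to zero. □

### C.3 Proof of Lemma 4.5

Run the procedure of §2.2 with the pilot $\beta^*$. Under (4.1), we have $\sqrt n(\alpha-\alpha^*)=h$ and $\sqrt nQ\to t$. By Lemma 4.1,

$$\sqrt n(\hat\alpha_0-\alpha^*,\ \hat Q_0)\Rightarrow N(\vartheta,\Sigma)\quad\text{under }\mathbb P_\vartheta.$$

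If $\kappa<\infty$, Lemma 4.2(b) supplies an independent $N(t,2\kappa/\iota^2)$ observation in the limit, which we incorporate by generalized least squares. In either case we obtain a statistic $T_n$ with $T_n\Rightarrow N(\vartheta,\Sigma_\kappa)$ under $\mathbb P_\vartheta$.

Put $\hat h_n=\sqrt n(\hat\alpha-\alpha^*)$. Pass to a subsequence along which $(\hat h_n,T_n)\Rightarrow(\hat h,T)$ in $[-\infty,\infty]\times\mathbb R^2$ under $\mathbb P_0$. The conditional law of $\hat h$ given $T$ defines the randomized estimator.

Fix $\vartheta$, and let $L_n=d\mathbb P_\vartheta/d\mathbb P_0$. By (4.5), the $L_n$ are uniformly integrable. Along a further subsequence, $(\hat h_n,T_n,L_n)\Rightarrow(\hat h,T,L)$ under $\mathbb P_0$. The limit law of $T_n$ under $\mathbb P_\vartheta$ forces

$$\mathbb E[L\mid T]=L_\vartheta:=\exp\big(\vartheta^\top\Sigma_\kappa^{-1}T-\tfrac12\vartheta^\top\Sigma_\kappa^{-1}\vartheta\big).$$

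Since $x\log x$ is bounded below, the portmanteau theorem and (4.5) give

$$\mathbb E[L\log L]\le\tfrac12\vartheta^\top\Sigma_\kappa^{-1}\vartheta=\mathbb E[L_\vartheta\log L_\vartheta].$$

So equality holds in the conditional Jensen inequality, and strict convexity gives $L=L_\vartheta$. By uniform integrability,

$$\mathbb E_{\mathbb P_\vartheta}\,\ell(|\hat h_n-h|)\to\mathbb E\big[L_\vartheta\,\ell(|\hat h-h|)\big].$$

The right side is the risk of $\hat h$ in the Gaussian experiment. The left side is at most the risk of $\hat\alpha$ at the worst point of (4.1). These points form an admissible sequence, so the limit is at most $\mathcal R_\ell(\hat\alpha)$. □

## D Auxiliary Results

The following lemma holds in every dimension, for every kernel $K$, and for every law of an independent mask.

**Lemma D.1.** For each $p\ge1$, there are $\delta_p,C_p>0$, depending only on $p$ and $\sigma$, with the following property. Let $\eta=(\beta,v)$ with $v\in[\sigma^2/2,2\sigma^2]$, let $\delta=\|\eta'-\eta\|\le\delta_p$, and put $L=dP_{\eta'}/dP_\eta$. For every unit vector $b$, with norms in $L^p(P_\eta)$,

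$$\|b^\top S_\eta\|_{L^p}+\|\psi_\eta\|_{L^p}\le C_p,\qquad \|L-1-(\eta'-\eta)^\top S_\eta\|_{L^p}\le C_p\delta^2,$$

$$\|b^\top(S_{\eta'}-S_\eta)\|_{L^p}+\|\psi_{\eta'}-\psi_\eta\|_{L^p}\le C_p\delta.$$

Consequently, with constants free of the dimension:

- $J(\eta)$ and $\mathbb E_\eta\psi_\eta^2$ are locally Lipschitz.
- $\mathrm{KL}(P_{\eta'}\|P_\eta)=\frac12(\eta'-\eta)^\top J(\eta)(\eta'-\eta)+O(\delta^3)$.
- For $f$ bounded in $L^4(P_\eta)$, the map $\eta'\mapsto\mathbb E_{\eta'}f$ has gradient $\mathbb E_{\eta'}[fS_{\eta'}]$. This gradient and $\mathbb E_{\eta'}[f\psi_{\eta'}]$ are Lipschitz near $\eta$.

*Proof.* The complete data likelihood ratio is

$$L^{\rm c}=\sqrt{\frac v{v'}}\exp\Big\{\frac{\varepsilon^2}{2v}-\frac{[\varepsilon-X^\top(\beta'-\beta)]^2}{2v'}\Big\}.$$

Let $F_\eta$ be either $(Z-X^\top\beta)/v$ or the complete data score in direction $b$. Along the segment from $\eta$ to $\eta'$, the quantities $L^{\rm c}$, $1/L^{\rm c}$ and $F$ depend on at most three standard normal variables. They and their first two derivatives are bounded by a polynomial in these variables times the exponential of $C\delta$ times their squared norm. For small $\delta_p$, this envelope is bounded in $L^{3p}$. Taylor's theorem gives the three displayed bounds for complete data, in $L^{3p}$.

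Now $L=\mathbb E_\eta[L^{\rm c}\mid\text{obs}]$ and $1/L\le\mathbb E_\eta[1/L^{\rm c}\mid\text{obs}]$. Conditional expectation contracts every $L^p$ norm, which gives the first two bounds. The third follows from Hölder's inequality and the identity

$$\mathbb E_{\eta'}[F_{\eta'}\mid\text{obs}]-\mathbb E_\eta[F_\eta\mid\text{obs}]=\frac{\mathbb E_\eta[F_{\eta'}L^{\rm c}-F_\eta\mid\text{obs}]-(L-1)\,\mathbb E_\eta[F_\eta\mid\text{obs}]}{L}.$$

The consequences follow from $\mathbb E_{\eta'}f=\mathbb E_\eta[Lf]$, Hölder's inequality and (C.4). □

## References

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

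Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean. *Ann. Statist.* 9.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.

Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inform. Theory* 52.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Janková, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.* 46.

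Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.

Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Ann. Statist.* 45.

Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *J. Multivariate Anal.* 174.

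Wang, Z., Gu, Q., Ning, Y. and Liu, H. (2014). High dimensional expectation-maximization algorithm: statistical optimization and asymptotic normality. arXiv:1412.8729.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

Zhang, L., Ma, R., Cai, T. T. and Li, H. (2020). Estimation, confidence intervals, and large-scale hypotheses testing for high-dimensional mixed linear regression. arXiv:2011.03598.
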